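\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\newtheorem{ass}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{Exchanging Stored for Fresh Gradients in Proximal
Variance-Reduced Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morin and Giselsson proved two linear convergence theorems for a proximal
variance-reduced method with arbitrary sampling probabilities and update
frequencies. We give one short proof of both, with the same rates. It rests
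on an exchange rule: in an exponentially weighted sum over the iterations,
a nonnegative function of jointly updated stored gradients can be replaced
by the same function of fresh gradients, at the price of an explicit factor.
Exchanging squared norms gives the general theorem, and exchanging the
variance gives the theorem for coherent updates. No Lyapunov function has to
be designed, and convexity is not needed to control the memory. The proof
also attains a limiting rate that the original theorem excludes, and it
removes an assumption on the initialization outside a boundary case.
\end{abstract}

\section{Introduction}

When an objective is the average of many smooth functions, it is attractive
to evaluate only one of their gradients per iteration. Variance-reduced
methods such as SVRG \cite{svrg}, SAGA \cite{saga} and L-SVRG
\cite{hofmann,lsvrg} correct this sample with gradients stored at earlier
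iterations, and they converge linearly on strongly convex problems. The
difficulty in analyzing them is that the stored gradients are out of date.

The usual remedy is a Lyapunov function that adds a weighted memory error to
the squared distance from the solution \cite{saga,hofmann,lsvrg}. General
frameworks of this kind are developed in \cite{hu,gorbunov,murana}. Among
recent short proofs, those in \cite{note5,note6} treat uniform sampling with
one particular step-size and no proximal term, and \cite{zhu} bounds the age
of the memory to obtain slower rates that hold with high probability.

Morin and Giselsson \cite{mg} allow a proximal term, any sampling
probabilities, and a separate update frequency for each stored gradient.
Their main results are a general rate and a faster rate for coherent
updates, in which the whole memory is refreshed at once. The only proof of
these two results that we know is the original one. It introduces a Lyapunov
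function with $n+1$ free parameters, proves a primal and a dual contraction,
proves a second dual contraction for the coherent case, and then tunes the
parameters until the contractions agree.

In this paper we remove the stored gradients before estimating them. A
gradient stays in the memory for a geometrically distributed time, so its
total contribution to an exponentially weighted sum is at most a fixed
multiple of its contribution when fresh. This holds whichever nonnegative
function measures the contribution. In the coherent case we may therefore
use the variance of the memory itself, and each of the two rates follows
from one chain of inequalities.

The closest earlier argument is the analysis of asynchronous SAGA by Leblond,
Pedregosa and Lacoste-Julien \cite{asaga}, who express the memory error
through past function values and form an exponentially weighted sum of past
distances. Geometric weights for the memory also appear in
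\cite{note5,note6}. Our comparison of weighted partial sums is modeled on the
$\rho$-hard integral quadratic constraints of \cite{lessard,boczar}.
Centered second moments of the memory are used for SVRG-type methods in
\cite{sebbouh,qian}. Young's inequality with a free parameter is used as in
\cite{saga,mg}, and cocoercivity as in \cite{mg}. Our contribution is the
exchange rule for an arbitrary function and the resulting common proof of
the two theorems.

\section{Preliminaries}

We use the Euclidean inner product and norm on $\R^N$ and the following
standard facts \cite{bc}. If $f$ is convex and $L$-smooth, then $\nabla f$
is $L$-Lipschitz and cocoercive,
\[
 \norm{\nabla f(x)-\nabla f(x')}^2
 \le L\ip{\nabla f(x)-\nabla f(x')}{x-x'}.
\]
If $F$ is differentiable and $\mu$-strongly convex, then
$\ip{\nabla F(x)-\nabla F(x')}{x-x'}\ge\mu\norm{x-x'}^2$.
If $g$ is closed, convex and proper, then its proximal operator
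$\prox_g(z)=\arg\min_x\{g(x)+\frac12\norm{x-z}^2\}$ is non-expansive.
For such $F$ and $g$, the sum $g+F$ has a unique minimizer $x^\star$, and
$x^\star=\prox_{\lambda g}(x^\star-\lambda\nabla F(x^\star))$ for all
$\lambda>0$.

Given probabilities $p_1,\dots,p_n$, the \emph{mean} and \emph{variance} of
a tuple of vectors $u=(u_1,\dots,u_n)$ are $\bar u=\sum_i p_iu_i$ and
$V(u)=\sum_i p_i\norm{u_i-\bar u}^2$. Since the mean minimizes the mean
squared distance,
\begin{equation}\label{eq:var}
 0\le V(u)\le\sum_i p_i\norm{u_i-c}^2\qquad\text{for all }c\in\R^N.
\end{equation}

\section{Problem and Algorithm}

The problem is to minimize $g+F$ over $\R^N$, where
$F=\frac1n\sum_{i=1}^n f_i$. The following is assumed throughout.

\begin{ass}[Problem Properties]\label{ass:problem}
Each $f_i:\R^N\to\R$ is convex and $L_i$-smooth, their average $F$ is
$\mu$-strongly convex with $\mu>0$, and $g:\R^N\to\R\cup\{\infty\}$ is
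closed, convex and proper.
\end{ass}

The method PVRSG of \cite{mg} starts from a given primal point $x^0$ and
given dual points $y_1^0,\dots,y_n^0$, which form the memory. With a
step-size $\lambda>0$, it iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
 x^{k+1}&=\prox_{\lambda g}\Big(x^k-\frac{\lambda}{n}\Big[
   \frac{\nabla f_{I^k}(x^k)-y^k_{I^k}}{p_{I^k}}+\sum_i y_i^k\Big]\Big),\\
 y_i^{k+1}&=y_i^k+U_i^k\big(\nabla f_i(x^k)-y_i^k\big),\qquad i=1,\dots,n.
\end{aligned}
\end{equation}
The draws $(I^k,U_1^k,\dots,U_n^k)\in\{1,\dots,n\}\times\{0,1\}^n$ are
independent and identically distributed over $k$, with
\[
 p_i=P(I^k=i)>0,\qquad \eta_i=P(U_i^k=1)>0.
\]
The entries of a single draw may depend on each other in any way. Each
iterate takes finitely many values, so all expectations below are finite.
We write
\[
 y_i^\star=\nabla f_i(x^\star),\qquad \ell_i=\frac{L_i}{np_i},\qquad
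 \ell=\max_i\ell_i.
\]
The coherence assumption of \cite{mg} has two parts, which we keep separate.

\begin{ass}[Coherence]\label{ass:coherent}
(i) $U_1^k=\dots=U_n^k$ for all $k$, with common frequency $\eta$.
(ii) There is a point $\hat x$ with $y_i^0=\nabla f_i(\hat x)$ for all $i$.
\end{ass}

SAGA is the case where $U_i^k=1$ exactly when $I^k=i$. L-SVRG satisfies (i),
with a coin that is independent of $I^k$.

\section{Convergence Analysis}

The goal is the estimate
\begin{equation}\label{eq:rate}
 \E\Big[\norm{x^k-x^\star}^2
   +\sum_i\widehat\gamma_i\norm{y_i^k-y_i^\star}^2\Big]
 \in\mathcal O\big((1-\rho)^k\big)
 \quad\text{for all fixed }\widehat\gamma_1,\dots,\widehat\gamma_n\ge0.
\end{equation}
It is established in Theorems~\ref{thm:general} and~\ref{thm:coherent}, and
the proofs are collected in Appendices~\ref{app:lemmas}
and~\ref{app:theorems}. We measure all errors from the solution.

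\begin{defin}[Errors]
Let $e^k=x^k-x^\star$. The \emph{fresh} and \emph{stored} gradient errors are
\[
 a_i^k=\frac{\nabla f_i(x^k)-y_i^\star}{np_i},\qquad
 b_i^k=\frac{y_i^k-y_i^\star}{np_i}.
\]
Further, let $v^k=a^k_{I^k}-(b^k_{I^k}-\bar b^k)$,
$s_i^k=p_i\ip{a_i^k}{e^k}$ and $s^k=\sum_i s_i^k$.
\end{defin}

Since $\bar a^k=\nabla F(x^k)-\nabla F(x^\star)$, strong convexity gives
$s^k\ge\mu\norm{e^k}^2$. Suppose that the indices in a set $J$ are always
updated together, with frequency $\eta$; a single index is always such a
set. The update replaces $(b_i^k)_{i\in J}$ by $(a_i^k)_{i\in J}$ with
probability $\eta$, independently of the past, and otherwise leaves it
unchanged. Hence every real function $\phi$ of the entries in $J$ satisfies
\begin{equation}\label{eq:memory}
 \E\,\phi(b^{k+1})=(1-\eta)\,\E\,\phi(b^k)+\eta\,\E\,\phi(a^k).
\end{equation}

\begin{defin}[Domination]
Fix $\rho\in(0,1)$. For real random sequences, write $X^k\preceq Y^k$ if
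\[
 \sup_{K\ge1}\ \sum_{k=0}^{K-1}(1-\rho)^{-k-1}\,\E[X^k-Y^k]<\infty.
\]
\end{defin}

Dominations can be chained, added and multiplied by nonnegative constants,
and $X^k\preceq Y^k$ holds whenever $\E X^k\le\E Y^k$ for all $k$. A single
domination is enough for convergence.

\begin{prop}\label{prop:criterion}
If $\rho=\mu\lambda(2-\nu\lambda)>0$, then
\begin{equation}\label{eq:step}
 \E\norm{e^{k+1}}^2\le(1-\rho)\,\E\norm{e^k}^2
   +\lambda^2\,\E\big[\norm{v^k}^2-\nu s^k\big].
\end{equation}
If also $\rho<\min_i\eta_i$ and $\norm{v^k}^2\preceq\nu s^k$, then
\eqref{eq:rate} holds.
\end{prop}

The central step is the following rule, which uses no property of the
objective.

\begin{lem}[Exchange]\label{lem:exchange}
Let the indices in $J$ always be updated together, with frequency
$\eta>\rho$. Every nonnegative function $\phi$ of the entries in $J$
satisfies
\[
 \phi(b^k)\preceq\frac{\eta}{\eta-\rho}\,\phi(a^k).
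\]
\end{lem}

To see where the factor comes from, note that a gradient is in the memory
$m$ iterations after its own with probability $\eta(1-\eta)^{m-1}$, and that
the weight has meanwhile grown by $(1-\rho)^{-m}$. The products of these two
numbers sum over $m\ge1$ to $\eta/(\eta-\rho)$.

What remains is an estimate within one iteration.

\begin{lem}[Second Moments]\label{lem:moments}
For any value of $x^k$,
\begin{equation}\label{eq:fresh}
 0\le p_i\norm{a_i^k}^2\le\ell_is_i^k,\qquad
 V(a^k)\le\sum_i(\ell_i-\mu)s_i^k.
\end{equation}
For every $\delta>0$,
\begin{equation}\label{eq:moment}
 \E\norm{v^k}^2\le\E\Big[\sum_i\big(\ell_i+\delta(\ell_i-\mu)\big)s_i^k
   +(1+\delta^{-1})V(b^k)\Big].
\end{equation}
\end{lem}

Taking $x^k\ne x^\star$ in \eqref{eq:fresh} shows that $\ell\ge\mu$, so the
cases in the theorems are exhaustive.

\begin{thm}[General Dual Updates]\label{thm:general}
Let $\rho\in(0,\min_i\eta_i)$, $r_i=\eta_i/(\eta_i-\rho)$ and
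\[
 \nu=\begin{cases}
 \displaystyle\min_{\delta>0}\max_i
   \big\{(1+\delta^{-1})r_i\ell_i+(1+\delta)\ell_i-\delta\mu\big\}
   &\text{if }\ell>\mu,\\[2mm]
 \mu+\mu\max_i r_i&\text{if }\ell=\mu.
 \end{cases}
\]
The minimum in the first case is attained at a unique point $\delta^\star$.
If $\rho=\mu\lambda(2-\nu\lambda)$, then \eqref{eq:rate} holds.
\end{thm}

\begin{thm}[Coherent Dual Updates]\label{thm:coherent}
Let Assumption~\ref{ass:coherent}(i) hold. Suppose that $\ell>\mu$, and let
$\rho\in(0,\eta)$, $r=\eta/(\eta-\rho)$ and
\[
 \nu=\mu+(\ell-\mu)\big(1+\sqrt r\,\big)^2.
\]
If $\rho=\mu\lambda(2-\nu\lambda)$, then \eqref{eq:rate} holds.

Suppose instead that $\ell=\mu$ and that Assumption~\ref{ass:coherent}(ii)
also holds. If $\rho=\mu\lambda(2-\mu\lambda)\in(0,1]$, then
$\E\norm{x^k-x^\star}^2\le(1-\rho)^k\norm{x^0-x^\star}^2$ for all $k\ge1$.
\end{thm}

These statements contain both main theorems of \cite{mg}. For $\ell>\mu$,
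those theorems assert \eqref{eq:rate} under the same equations for $\rho$,
with the respective weights
\[
 \widehat\gamma_i=\frac{\lambda^2(1+1/\delta^\star)}{n^2p_i(\eta_i-\rho)}
 \qquad\text{and}\qquad
 \widehat\gamma_i=\frac{\lambda^2(1+1/\sqrt r)}{n^2p_i(\eta-\rho)}
   \max\Big(0,1-\frac{\mu}{\ell_i}\Big).
\]
For $\ell=\mu$, the general theorem of \cite{mg} asserts the estimate with
each $\tilde\rho\in(0,\rho)$ in place of $\rho$, which follows from
\eqref{eq:rate}. The coherent theorem has zero weights in that case and
follows from the last statement above.

The saving over the original proof comes from the order of the steps. In
\cite{mg} the memory is measured by a weighted sum of squared norms, while
the coherent rate depends on its variance. Converting the variance into such
a sum takes a separate lemma, which applies strong convexity and
cocoercivity at the stored point and distinguishes zero from positive
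weights. Here the variance is exchanged as it stands and then bounded by
\eqref{eq:fresh}, an inequality that the general theorem needs anyway.
The rate $\rho$ is fixed from the start, so there are no dual weights to
choose and no contraction factors to balance.

The constants are explicit as well. For $\ell>\mu$, carrying the bound from
the proof of Lemma~\ref{lem:exchange} through the argument gives
\[
 \E\norm{e^k}^2\le(1-\rho)^k\big(\norm{e^0}^2+\lambda^2(1+\delta^{-1})B\big).
\]
Here $\delta=\delta^\star$ and $B=\sum_ip_i\norm{b_i^0}^2/(\eta_i-\rho)$ in
Theorem~\ref{thm:general}, while $\delta=\sqrt r$ and $B=V(b^0)/(\eta-\rho)$
in Theorem~\ref{thm:coherent}. In the first case the constant is exactly the
initial value of the Lyapunov function of \cite{mg}.

\section{Special Cases}

We illustrate the two places where the theorems go beyond \cite{mg}.

\textbf{SAGA.} Take one-dimensional least squares, $f_i(x)=(c_ix-d_i)^2$
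with $c_i\neq0$, and let $p_i\propto L_i=2c_i^2$. With
$\mu=\frac1n\sum_iL_i$ we have $\ell=\mu$. Writing $p_{\min}=\min_ip_i$,
Theorem~\ref{thm:general} gives \eqref{eq:rate} whenever
$\rho\in(0,p_{\min})$ solves
\[
 \rho=\mu\lambda\Big(2-\mu\lambda\,\frac{2p_{\min}-\rho}{p_{\min}-\rho}\Big).
\]
The corresponding statement in \cite{mg} covers only smaller values of the
contraction.

\textbf{L-SVRG.} For $\ell>\mu$, Theorem~\ref{thm:coherent} allows any
initial memory. One may set $y_i^0=0$ and skip the initial full gradient
without changing the guaranteed rate. For $\ell=\mu$, the assumption on the
initial memory cannot simply be dropped. In that case $V(a^k)=0$ by
\eqref{eq:fresh}, so $v^k$ has conditional variance $V(b^k)$. If $g=0$, then
$e^{k+1}=e^k-\lambda v^k$, and \eqref{eq:memory} gives
$\E\norm{e^{k+1}}^2\ge\lambda^2(1-\eta)^kV(b^0)$. Thus $V(b^0)>0$ rules out
every $\rho>\eta$.

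\section{Conclusion}

Both convergence theorems of Morin and Giselsson follow from one exchange of
stored gradients for fresh ones. The update frequencies enter the rates
through the price $\eta_i/(\eta_i-\rho)$ of this exchange. Coherent updates
give a better rate because they allow the variance of the whole memory to be
exchanged at once.

\appendix

\section{Proofs of Proposition and Lemmas}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:criterion}}]
The argument of the proximal operator in \eqref{eq:alg} equals
$x^\star-\lambda\nabla F(x^\star)+e^k-\lambda v^k$, and $v^k$ has mean
$\bar a^k$ given the past. Non-expansiveness therefore gives
\[
 \E\norm{e^{k+1}}^2\le\E\norm{e^k-\lambda v^k}^2
 =\E\big[\norm{e^k}^2-2\lambda s^k+\lambda^2\norm{v^k}^2\big].
\]
Inserting $2\lambda=\rho/\mu+\lambda^2\nu$ and $s^k\ge\mu\norm{e^k}^2$ proves
\eqref{eq:step}. Multiply \eqref{eq:step} by $(1-\rho)^{-k-1}$ and sum over
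$k<K$ to obtain
\[
 (1-\rho)^{-K}\,\E\norm{e^K}^2\le\norm{e^0}^2
 +\lambda^2\sum_{k<K}(1-\rho)^{-k-1}\,\E\big[\norm{v^k}^2-\nu s^k\big].
\]
The right side is bounded above when $\norm{v^k}^2\preceq\nu s^k$, which is
the primal part of \eqref{eq:rate}.

For the dual part, let $\beta_k=\E\norm{b_i^k}^2$. Since
$\norm{a_i^k}\le\ell_i\norm{e^k}$, equation \eqref{eq:memory} and the primal
part give $\beta_{k+1}\le(1-\eta_i)\beta_k+C(1-\rho)^k$ for some $C$. By
induction, $\beta_k\le\max\{\beta_0,C/(\eta_i-\rho)\}(1-\rho)^k$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exchange}}]
With $r=\eta/(\eta-\rho)$, equation \eqref{eq:memory} reads
\[
 (\eta-\rho)\,\E\big[\phi(b^k)-r\phi(a^k)\big]
 =(1-\rho)\,\E\,\phi(b^k)-\E\,\phi(b^{k+1}).
\]
After multiplication by $(1-\rho)^{-k-1}$ the right side telescopes, and
$\phi\ge0$ gives
\[
 \sum_{k<K}(1-\rho)^{-k-1}\,\E\big[\phi(b^k)-r\phi(a^k)\big]
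 \le\frac{\phi(b^0)}{\eta-\rho}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moments}}]
We omit the index $k$. The first part of \eqref{eq:fresh} is cocoercivity of
$\nabla f_i$, divided by $n^2p_i$. For the second, use \eqref{eq:var} with
$c=\mu e$ and then $\mu\norm e^2\le s$:
\[
 V(a)\le\sum_ip_i\norm{a_i}^2-2\mu s+\mu^2\norm e^2
 \le\sum_i\ell_is_i-\mu s.
\]
Since $\sum_ip_i(b_i-\bar b)=0$, the mean of $\norm v^2$ given the past is
\begin{align*}
 \sum_ip_i\norm{a_i-(b_i-\bar b)}^2
 &=\sum_ip_i\norm{a_i}^2-2\sum_ip_i\ip{a_i-\bar a}{b_i-\bar b}+V(b)\\
 &\le\sum_ip_i\norm{a_i}^2+\delta V(a)+(1+\delta^{-1})V(b),
\end{align*}
by Young's inequality. Inserting \eqref{eq:fresh} gives \eqref{eq:moment}.
\end{proof}

\section{Proofs of Theorems}\label{app:theorems}

By Proposition~\ref{prop:criterion}, estimate \eqref{eq:rate} follows from
$\norm{v^k}^2\preceq\nu s^k$. Recall that $s_i^k\ge0$. When $\ell=\mu$, we
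may bound each $\ell_i$ in \eqref{eq:moment} by $\mu$ and let
$\delta\to\infty$, which gives
\begin{equation}\label{eq:boundary}
 \E\norm{v^k}^2\le\E\big[\mu s^k+V(b^k)\big].
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Use \eqref{eq:var} with $c=0$, exchange each $\norm{b_i^k}^2$ by
Lemma~\ref{lem:exchange}, and apply \eqref{eq:fresh}:
\[
 V(b^k)\le\sum_ip_i\norm{b_i^k}^2\preceq\sum_ir_ip_i\norm{a_i^k}^2
 \le\sum_ir_i\ell_is_i^k.
\]
If $\ell=\mu$, then \eqref{eq:boundary} gives $\norm{v^k}^2\preceq\nu s^k$.
If $\ell>\mu$, the maximum defining $\nu$ is a strictly convex function of
$\delta$ that tends to infinity as $\delta\to0$ and as $\delta\to\infty$, so
it has a unique minimizer $\delta^\star$. With $\delta=\delta^\star$,
inequality \eqref{eq:moment} gives
\[
 \norm{v^k}^2\preceq\sum_i\big(\ell_i+\delta(\ell_i-\mu)
   +(1+\delta^{-1})r_i\ell_i\big)s_i^k\le\nu s^k.\qedhere
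\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:coherent}}]
Let $\ell>\mu$. All indices are updated together, so
Lemma~\ref{lem:exchange} applies to $\phi=V$. With \eqref{eq:fresh},
\[
 V(b^k)\preceq rV(a^k)\le r\sum_i(\ell_i-\mu)s_i^k.
\]
Taking $\delta=\sqrt r$ in \eqref{eq:moment} gives
\[
 \norm{v^k}^2\preceq\sum_i\big(\mu+(1+\sqrt r\,)^2(\ell_i-\mu)\big)s_i^k
 \le\nu s^k.
\]
Now let $\ell=\mu$. By Assumption~\ref{ass:coherent}, $b^k$ is the tuple of
fresh errors at $\hat x$ or at an earlier iterate, so $V(b^k)=0$ by
\eqref{eq:fresh}. Then \eqref{eq:boundary} and \eqref{eq:step} with $\nu=\mu$
give $\E\norm{e^{k+1}}^2\le(1-\rho)\,\E\norm{e^k}^2$.
\end{proof}

\end{document}
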